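# The Limits of Combining Average Derivative Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density weighted average derivative estimators (ADE) can lose the parametric rate when the regressor density is rough. Schafgans and Zinde-Walsh proposed to combine them across kernels and bandwidths. We determine how far this can help in a single index model with $k\ge2$ regressors, a compactly supported density of Hölder smoothness $s>1$ and an increasing link of smoothness $t>1$. If $s>(k+2)/4$, a single ADE is root-$N$ consistent outside a set of index directions of Hausdorff dimension at most $\min\{k-1,(k+4-2s-2t)_+\}$. For estimating the direction itself the bound is $(k+2-2s-2t)_+$. We prove that combining cannot lower either number. If $s<(k+2)/4$, combining can fail to give the parametric rate for the average derivative at every direction. The lower bounds take the worst case over links and use Gaussian errors. They apply to every function of the regressors and of finitely many ADEs with smooth compactly supported kernels and bandwidths proportional to $N^{-\gamma}$, $0<\gamma<2/k$, even when the density is known.

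**Keywords:** Density weighted average derivative, combined estimator, lower bound, single index model, Hausdorff dimension.

**JEL Classification:** C14.

## 1. Introduction

Average derivatives give a direct way to estimate index models, since the gradient of an index regression is everywhere proportional to the coefficient vector. The density weighted estimator of Powell, Stock and Stoker (1989) is especially simple. Its usual root-$N$ theory, however, asks the density of the $k$ regressors to have more than $(k+4)/2$ derivatives.

Schafgans and Zinde-Walsh (2007, 2010), hereafter SZW, questioned this requirement. Building on Kotlyarova and Zinde-Walsh (2006), they proposed a linear combination of ADEs with weights estimated from the data. They pointed out that biases may cancel, so that a combination might be root-$N$ consistent when none of its members is. Their simulations also showed that the best tuning for the average derivative need not be the best for the index coefficients. They left that matter for future work.

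Several other results bear on these questions. Powell and Stoker (1996) studied bandwidth choice, and Cattaneo, Crump and Jansson (2014) developed inference with small bandwidths. Newey, Hsieh and Robins (2004) and Giné and Nickl (2008) showed that the smoothness of two functions can add up in the bias of a kernel average. For a density of smoothness $s$ and a regression function of smoothness $t$, their argument gives the bias exponent $s+\min(s,t)-1$. This is the best earlier bound known to us. For fixed $t$ it still requires about $k/2$ derivatives of the density. Hristache, Juditsky and Spokoiny (2001) avoid the dependence on dimension with a different, iterative estimator of the index.

Lower bounds for related functionals were obtained by Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2009). They apply to all estimators, and so do not measure what is lost by working only with ADEs. We know of no lower bound specific to data-dependent combinations.

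Our main result is such a bound. Given a finite family of smooth kernels and power bandwidths, we construct one density under which certain changes in the link move the target but leave the joint law of the regressors and all the ADEs asymptotically unchanged. No way of combining the ADEs can then recover the target. With the density known, the full sample would give a root-$N$ estimator, so the bound cannot be deduced from an ordinary minimax bound.

We also prove a matching upper bound for a single ADE. Together the two results give the largest possible Hausdorff dimension of the set of index directions at which a given rate is unattainable. In particular, the ADE is root-$N$ consistent at almost every direction when
$$s>(k+2)/4\qquad\text{and}\qquad s+t>5/2 .$$
If either inequality is strictly reversed, combining can fail at every direction. Normalizing the estimate to unit length is worth one extra derivative of the link.

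Several tools are borrowed. The upper bound uses the frequency decomposition of Bony (1981) and the averaging argument behind the projection theorems of Kaufman (1968), Falconer (1982) and Peres and Schlag (2000). The lower bound uses random signs as in Salem and Zygmund (1954), and sets of well approximable directions in the spirit of Kaufman and Mattila (1975).

Section 2 gives the assumptions, Section 3 the results and Section 4 two examples. Section 5 concludes. All proofs are in the Appendix.

## 2. General set-up and assumptions

Let $(y_i,x_i)$, $i=1,\dots,N$, be a random sample with $x_i\in R^k$, $k\ge2$. Write $f$ for the density of $x$ and $g(x)=E(y|x)$. The density weighted average derivative and its estimator are
$$\delta_0=\int f^2\nabla g=-2E[y\nabla f(x)],\qquad 
\hat\delta_N(K,h)=\frac{-2}{N(N-1)}\sum_{i\ne j}\nabla K_h(x_i-x_j)\,y_i ,$$
where $K_h(u)=h^{-k}K(u/h)$. The index direction is $\beta_0=\delta_0/|\delta_0|$.

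Let $\Omega$ be the closed unit ball and $\mathbb S$ the unit sphere. Hausdorff dimension is written $\dim$, with $\dim\emptyset=0$. For $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$, the $C^s$ norm is the sum of the sup norms of the derivatives up to order $m$ and the $\alpha$-Hölder constants of those of order $m$.

**Assumption 1.** *The density $f$ vanishes outside $\Omega$ and belongs to $C^s(R^k)$, with $s>1$.*

The smoothness index $v$ of SZW is $s-1$.

Fix $t>1$ and $C_0\ge3$. For $\beta\in\mathbb S$ define
$$\mathcal M(\beta)=\{x\mapsto\Psi(\beta\cdot x):\ \|\Psi\|_{C^t[-1,1]}\le C_0,\ \Psi'\ge1/C_0\}.$$
Let $\mathcal M^+(\beta)$ be the union of $\mathcal M(\beta)$ and the linear regressions $b\cdot x$ with $1\le|b|\le2$. We add these so that an estimator of $\beta_0$ cannot succeed by guessing $\beta$.

**Assumption 2.** *$g\in\mathcal M^+(\beta)$ for some $\beta\in\mathbb S$, and $Var(y|x)\le1$.*

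The upper bound concerns one standard kernel.

**Assumption 3.** *$K$ is continuously differentiable, is supported in $[-1,1]^k$, and satisfies $K(-u)=K(u)$ and $\int K=1$. Its moments of degrees $1,\dots,P-1$ vanish.*

The lower bound concerns a family of kernels. They may have any order and, as in SZW, need not be symmetric.

**Assumption 4.** *(a) The pairs $(K_a,h_a)$, $a=1,\dots,S$, consist of infinitely differentiable compactly supported kernels and bandwidths $h_a=c_aN^{-\gamma_a}$, with $c_a>0$ and $0<\gamma_a<2/k$.*

*(b) $y=g(x)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $x$.*

The range of $\gamma_a$ includes every power bandwidth with $h\to0$ and $N^2h^{k+2}\to\infty$.

A **combination rule** is any measurable function of
$$\mathcal T_N=\big(x_1,\dots,x_N,\ \hat\delta_N(K_1,h_1),\dots,\hat\delta_N(K_S,h_S)\big).$$
The function may depend on $N$, $f$, $s$, $t$ and $\beta$. Examples are generalized jackknives, nonlinear extrapolations, and weighted averages whose weights use biases estimated from differences between the ADEs.

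## 3. Rates for single and combined estimators

For $0\le D\le k-1$ and $r\ge1$ put
$$r_1(D)=\min\Big\{2s,\ s+t-1+\frac D2\Big\},\qquad r_2(D)=\min\Big\{2s,\ s+t+\frac D2\Big\},$$
$$\rho(r)=\min\Big\{\frac12,\ \frac{2r}{2r+k+2}\Big\}.$$
The first theorem describes a single ADE.

**Theorem 1.** *Under Assumption 1 there is a Borel function $D_f:\mathbb S\to[0,k-1]$, depending only on $f$ and $s$, such that*
$$\dim\{\beta:D_f(\beta)\le D\}\le D\qquad(0\le D\le k-1),\tag{1}$$
*and with the following property. Let Assumptions 2 and 3 hold, fix $\beta$, and let $1\le r\le P$. Uniformly over $g\in\mathcal M^+(\beta)$:*

*(a) If $r<r_1(D_f(\beta))$, the bias of $\hat\delta_N(K,h)$ is $O(h^r)$. For $h=N^{-2/(2r+k+2)}$,*
$$\hat\delta_N-\delta_0=O_p(N^{-\rho(r)}).$$

*(b) If $r<r_2(D_f(\beta))$, the component of the bias orthogonal to $\delta_0$ is $O(h^r)$. For $h=N^{-2/(2r+k+2)}$,*
$$\hat\delta_N/|\hat\delta_N|-\beta_0=O_p(N^{-\rho(r)}).$$

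Proof. See Appendix.

By (1), $D_f=k-1$ almost everywhere. The two terms in $r_1$ have different sources. Oscillations of the density interact with each other, which gives $2s$. They interact with those of the link only when they point along $\beta$, and a density cannot oscillate strongly in many directions at once. The leading bias from this second source is parallel to $\beta$, which explains the gain in (b).

The next theorem shows that combining does not improve these exponents.

**Theorem 2.** *Fix $s,t>1$ and let Assumption 4 hold. There is a density $f$ satisfying Assumption 1 and positive in the interior of $\Omega$, and there are nonempty compact sets $E_D\subset\mathbb S$, $0\le D\le k-1$, with $\dim E_D\ge D$ and $E_{k-1}=\mathbb S$, such that the following holds for every $\beta\in E_D$.*

*(a) Let $r_1(D)<(k+2)/2$ and $q>\rho(r_1(D))$. For any lists of $N^{o(1)}$ combination rules $\tilde\delta_{N,m}$,*
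$$\limsup_{N\to\infty}\ \sup_{g\in\mathcal M(\beta)}\Pr\Big(\min_m|\tilde\delta_{N,m}-\delta_0|>N^{-q}\Big)=1 .$$

*(b) Let $r_2(D)<\min\{2s,(k+2)/2\}$ and $q>\rho(r_2(D))$. For any combination rules $\tilde\beta_N$,*
$$\limsup_{N\to\infty}\ \sup_{g\in\mathcal M^+(\beta)}\Pr\big(|\tilde\beta_N-\beta_0|>N^{-q}\big)\ge\frac12 .$$

Proof. See Appendix.

Because of the minimum in (a), a rule for $\delta_0$ may also use $o(\log N)$ bits of arbitrary further information. An example is a bootstrap covariance matrix recorded to that many bits. By contrast, when $f$ is known the average $-2N^{-1}\sum_i y_i\nabla f(x_i)$ is root-$N$ consistent. The loss in Theorem 2 is therefore caused by reducing the responses to the ADEs.

The construction places fine combs in the density, along a net of directions. When $\beta$ is close to one of these directions, the link can oscillate in step with the teeth of that comb. We shape the teeth so that the change in $gf$ has no slowly varying part. Large bandwidths then miss the change, and small bandwidths are too noisy to detect it.

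The two theorems give exact dimensions. Fix a target $1\le r\le(k+2)/2$. Let $X_1(f)$ be the set of $\beta$ at which no sequence of combination rules estimates $\delta_0$ with error $O_p(N^{-\rho(r)})$ uniformly over $\mathcal M(\beta)$. Define $X_2(f)$ in the same way for $\beta_0$ and $\mathcal M^+(\beta)$.

**Theorem 3.** *Let Assumption 4 hold. Suppose the family contains a kernel satisfying Assumption 3 with $P\ge r$, paired with $h=N^{-2/(2r+k+2)}$. Let $f$ range over the densities in Assumption 1.*

*(a) If $r<2s$, then*
$$\max_f\dim X_1(f)=\min\{k-1,\ 2(r+1-s-t)_+\},\qquad \max_f\dim X_2(f)=2(r-s-t)_+ .$$
*The upper bounds are achieved using that one ADE. The set $X_1(f)$ is empty if $r<s+t-1$, and $X_2(f)$ is empty if $r<s+t$.*

*(b) If $r>r_1(k-1)$, then $X_1(f)=\mathbb S$ for some $f$.*

Proof. See Appendix.

The choice $r=(k+2)/2$ gives the root-$N$ statements in the abstract and introduction.

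## 4. Examples

**Two regressors.** This is the dimension of the Tobit experiment in SZW. Take $r=2$ and $h=N^{-1/4}$. For all $s,t>1$, the normalized ADE is root-$N$ consistent for $\beta_0$ at every direction. Yet if $s+t<5/2$, then for each family in Assumption 4 there is a density under which no combination rule estimates $\delta_0$ at that rate, uniformly over links, at any direction.

The designs simulated by SZW are smooth and unbounded, so our theorems do not apply to them directly. The example does show that the gap they observed between the two estimation problems can be a gap in rates.

**Ten regressors.** Let $k=10$, $s=3.5$ and $t=1.5$. The usual root-$N$ condition is $s>7$, and adding the two smoothness indices still calls for $s\ge5.5$. Nevertheless, a symmetric sixth order kernel with $h=N^{-1/12}$ is root-$N$ consistent outside a set of dimension at most 4 in the 9-dimensional sphere. For the index direction the exceptional set has dimension at most 2. By Theorem 3, combining lowers neither bound.

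## 5. Conclusions

In the index model studied here, the full smoothness usually required of the density matters only at exceptional index directions. We have found how large the exceptional set can be. Its largest dimension is the same for one suitably tuned ADE as for arbitrary combination rules built from a finite family containing it. This does not rule out gains in constants, in finite samples, or at particular distributions.

Two questions remain. Our lower bound does not cover continuously data-dependent bandwidths or unrounded auxiliary statistics. Also, we have shown that the ceiling $2s$ is unavoidable for $\delta_0$, but not that it is unavoidable for $\beta_0$.

## 6. Appendix

Theorem 1 relies on Lemma 1, and Theorem 2 on Lemmas 2 and 3. For a function $F$ we write $\hat F(\zeta)=\int F(x)\exp(-\mathrm i\zeta\cdot x)dx$. The letter $\nu$ denotes a multi-index, and constants $C$ may change from line to line. Put
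$$\|G\|_\beta^2=\int_R|\hat G(\tau\beta)|^2d\tau .$$

The first lemma is a standard form of the projection estimate.

**Lemma 1.** *Let $\mu$ be a probability measure on $\mathbb S$ that gives mass at most $CR^D$ to each ball of radius $R$. If $G$ is a Schwartz function and $\hat G$ vanishes on $|\zeta|<\lambda$, where $\lambda\ge1$, then*
$$\int\|G\|_\beta^2\,d\mu(\beta)\le C\lambda^{-D}\|(1+|x|)^kG\|_2^2 .$$

**Proof.** For a unit cube $I$, the set of $(\tau,\beta)$ with $\tau\beta\in I$ and $|\tau|\ge\lambda$ has $d\tau\,d\mu$ measure at most $C\lambda^{-D}$. Sobolev's inequality gives $\sup_I|\hat G|^2\le C\sum_{|\nu|\le k}\int_I|\partial^\nu\hat G|^2$. Sum over a tiling by unit cubes and apply Plancherel's theorem. ■

**Proof of Theorem 1.**

*Step 1: decomposition of the density.* Take an even Schwartz function $\Theta$ with $\hat\Theta=1$ on $|\zeta|\le1$ and $\hat\Theta=0$ on $|\zeta|\ge2$. Let $\Theta_j=2^{jk}\Theta(2^j\cdot)$ and put
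$$f_0=\Theta_0*f,\qquad f_j=(\Theta_j-\Theta_{j-1})*f,\qquad \underline f_j=\sum_{i\le j-3}f_i=\Theta_{j-3}*f .$$
Since $f\in C^s$ has compact support and $s>1$, for every $\nu$,
$$|\partial^\nu f_j(x)|\le C2^{j(|\nu|-s)}(1+|x|)^{-2k},\qquad |\partial^\nu\underline f_j|+|\partial^\nu\nabla\underline f_j|\le C2^{j|\nu|}.\tag{A.1}$$

For $j\ge3$ let $(p_1,p_2)$ range over the pairs
$$(\underline f_j,f_j),\qquad(\partial_l\underline f_j,f_j),\qquad(f_j,\partial_l\underline f_j),\qquad l=1,\dots,k,$$
and set $G_u=p_1\,p_2(\cdot-u)$. The transform of $G_u$ vanishes on $|\zeta|<2^{j-2}$. Define the continuous function
$$W_j(\beta)=\sum_{(p_1,p_2)}\ \sum_{|\nu|\le\lceil2s\rceil+k}\ \sum_{m=0}^j2^{-j|\nu|}\,2^{mk}\int_{|u|_\infty\le2^{-m}}\|\partial_u^\nu G_u\|_\beta\,du .$$
For $\mu$ as in Lemma 1, that lemma and (A.1) give
$$\int W_j\,d\mu\le Cj\,2^{-j(s+D/2)}.\tag{A.2}$$
Taking point masses shows that $W_j(\beta)\le Cj2^{-js}$ uniformly in $\beta$. We may therefore define
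$$D_f(\beta)=\sup\Big\{D\in[0,k-1]:\ \sup_j j^{-3}2^{j(s+D/2)}W_j(\beta)<\infty\Big\}.$$
By (A.2), $\sum_jj^{-3}2^{j(s+D/2)}W_j$ is $\mu$-integrable. Hence $D_f\ge D$ holds $\mu$-almost everywhere.

Frostman's lemma states that a Borel set of dimension greater than $D'$ carries a probability measure giving mass at most $CR^{D'}$ to balls of radius $R$ (Mattila, 1995, Theorem 8.8). If (1) failed, we could apply it to $\{D_f\le D\}$ with some $D'>D$ and obtain a contradiction. This proves (1).

*Step 2: comparable frequencies.* Let $g\in\mathcal M(\beta)$ and $h\le1$. Extend $\Psi$ to a function supported in $[-2,2]$ with $C^t$ norm at most $C$. With $TF=K_h*F-F$, the bias is the absolutely convergent sum
$$-2\int gf\,\nabla Tf=-2\sum_{i,j}\int gf_i\nabla Tf_j .$$

Suppose $|i-j|\le2$. On both $f_i$ and $f_j$, the operator $\nabla T$ acts as convolution with $\kappa=\nabla T\Theta_{j+3}$. This function is odd because $K$ is even. Therefore
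$$\int gf_i\nabla Tf_j+\int gf_j\nabla Tf_i=\iint[g(x)-g(x')]\,\kappa(x-x')f_i(x)f_j(x')\,dx\,dx' .$$
Since $g$ is Lipschitz, this is bounded by $C2^{-2js}\int|z||\kappa(z)|dz$. By scaling,
$$\int|z||\kappa(z)|dz=\int|z|\,\Big|\int K(u)\big[\nabla\Theta(z-2^{j+3}hu)-\nabla\Theta(z)\big]du\Big|\,dz .$$
If $2^jh\le1$, Taylor's formula bounds this by $C(2^jh)^{\lceil r\rceil}$. Otherwise it is at most $C2^jh$. In both cases it is at most $C(2^jh)^r$. As $r<2s$, the terms with $|i-j|\le2$ sum to $O(h^r)$.

*Step 3: separated frequencies.* After one integration by parts, the remaining terms equal
$$2\sum_{j\ge3}\Big\{\beta\int\Psi'(\beta\cdot x)\,\underline f_jTf_j+\int\Psi(\beta\cdot x)\big[\nabla\underline f_j\,Tf_j-f_jT\nabla\underline f_j\big]\Big\}.\tag{A.3}$$
Each product here has the form $p_1Tp_2=\int K_h(u)(G_u-G_0)du$. We claim that
$$\|p_1Tp_2\|_\beta\le C(2^jh)^rW_j(\beta).\tag{A.4}$$
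Applying the fundamental theorem of calculus in each coordinate of $u$ gives
$$\sup_{|u|_\infty\le2^{-j}}\|\partial_u^\nu G_u\|_\beta\le C2^{j|\nu|}W_j(\beta),\qquad|\nu|\le\lceil2s\rceil .$$
If $h\le2^{-j}$, Taylor's formula of order $\lceil r\rceil$ now yields (A.4). If $h>2^{-j}$, use this bound for $G_0$, together with the term of $W_j$ for which $2^{-m-1}<h\le2^{-m}$. They give $\|p_1Tp_2\|_\beta\le CW_j(\beta)$, and (A.4) follows again.

Next we use the identity
$$\int\Psi(\beta\cdot x)G(x)dx=\frac1{2\pi}\int\hat\Psi(\tau)\hat G(-\tau\beta)d\tau$$
and its analogue for $\Psi'$. On $|\tau|\ge2^{j-2}$, the transforms of $\Psi$ and $\Psi'$ have $L^2$ norms at most $C2^{-jt}$ and $C2^{-j(t-1)}$. By Cauchy–Schwarz, the two parts of (A.3) are bounded by
$$Ch^r\sum_j2^{j(r-t+1)}W_j(\beta)\qquad\text{and}\qquad Ch^r\sum_j2^{j(r-t)}W_j(\beta).$$
The first series converges if $r<s+t-1+D_f(\beta)/2$, and the second if $r<s+t+D_f(\beta)/2$. The first part of (A.3) is parallel to $\beta$. This proves both bias bounds on $\mathcal M(\beta)$.

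For linear $g$, run the same argument in the direction of $g$, with $t$ arbitrarily large and the uniform bound $W_j\le Cj2^{-js}$.

*Step 4: variance.* The ADE is a U-statistic with kernel $-\nabla K_h(x_1-x_2)(y_1-y_2)$, whose second moment is $O(h^{-k-2})$. Its conditional mean given $(y_1,x_1)$ is
$$K_h*\nabla(gf)(x_1)-y_1\,K_h*\nabla f(x_1),$$
which has bounded second moment. So the variance is $O(N^{-1}+N^{-2}h^{-k-2})$, and (a) follows.

In (b), the bias bound of (a) with $r=1$ shows that $\hat\delta_N$ is consistent. Also $|\delta_0|\ge C_0^{-1}\int f^2$. With probability tending to one, the error of the normalized estimator is thus at most a constant times the length of the component of $\hat\delta_N$ orthogonal to $\delta_0$. This proves (b). ■

We now turn to the lower bound. Absorb the constants $c_a$ into the kernels and group the kernels by their exponent $\gamma_a$. In each group choose an $L^2$-orthonormal basis for the span of the first partial derivatives. After relabelling, this gives finitely many functions
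$$L_a(x)=h_a^{-k/2}\ell_a(x/h_a),\qquad h_a=N^{-\gamma_a},$$
where $\ell_a$ is smooth, has compact support and integrates to zero. They satisfy
$$\int L_aL_b\to1\{a=b\},\qquad\|L_a\|_1\le Ch_a^{k/2},\qquad\|L_a*F\|_2\le C\|F\|_-,\tag{A.5}$$
where $\|F\|_-^2=\int|\hat F(\zeta)|^2(1+|\zeta|)^{-k}d\zeta$. The last bound follows from $|\hat L_a(\zeta)|\le Ch_a^{k/2}(1+h_a|\zeta|)^{-k/2}$. It also holds for $\check L_a(x)=L_a(-x)$.

Let $\mathbf w_a\in R^N$ have entries $(N-1)^{-1}\sum_{j\ne i}L_a(x_i-x_j)$, and let $\Pi$ be the orthogonal projection onto the span of these vectors. Given the regressors, $\mathcal T_N$ depends on the responses only through their projection by $\Pi$. Fix an integer $Q$ with $Q\gamma_a\ge2$ for all $a$.

**Lemma 2.** *Let Assumption 4 hold, and let $\bar f$ be an infinitely differentiable density vanishing outside $\Omega$. Along a sequence $N\to\infty$, let densities $f$ on $\Omega$ and functions $d$ satisfy:*

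*(i) $\|f-\bar f\|_\infty\to0$, $\ \sup_\Omega|d|\to0$ and $N\|f-\bar f\|_-^2\to0$;*

*(ii) $df=F_1+F_2$ with $\|F_1\|_{C^{Q+1}}\to0$ and $N\|F_2\|_-^2\to0$;*

*(iii) $N\int df\,\partial^\nu\bar f\to0$ for $|\nu|\le Q$;*

*(iv) $N\int df\,[L_a*(f-\bar f)]\to0$ for all $a$.*

*Here $df$ is the product of $d$ and $f$. Then, under the density $f$, the total variation distance between the laws of $\mathcal T_N$ for the regressions $g_0$ and $g_0+\vartheta d$ tends to zero, uniformly in $g_0$ and $\vartheta\in[0,1]$.*

**Proof.** Put $\mathbf d=(d(x_i))_i$. Conditionally on the regressors the problem is a Gaussian shift, so the distance is at most $E\min(1,|\Pi\mathbf d|)$. We show that $|\Pi\mathbf d|=o_p(1)$.

Let $m_{a\nu}=\int(-x)^\nu L_a(x)dx/\nu!$. Taylor's formula gives, uniformly in $x$,
$$L_a*F=\sum_{|\nu|\le Q}m_{a\nu}\partial^\nu F+O(N^{-2}\|F\|_{C^{Q+1}}).\tag{A.6}$$
Put $\tilde L_a(x,x')=L_a(x-x')-L_a*f(x)$, and define vectors with entries
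$$\mathbf v_{\nu i}=N^{-1/2}\partial^\nu\bar f(x_i),\qquad\mathbf z_{ai}=\frac1{N-1}\sum_{j\ne i}\tilde L_a(x_i,x_j).$$
Then
$$\mathbf w_a=\sqrt N\sum_{|\nu|\le Q}m_{a\nu}\mathbf v_\nu+\mathbf z_a+\mathbf e_a,\qquad\mathbf e_{ai}=L_a*(f-\bar f)(x_i)+O(N^{-2}).$$
By (i) and (A.5), $E|\mathbf e_a|^2\to0$.

For any function $F$ bounded on $\Omega$, the Hoeffding decomposition gives
$$\sum_iF(x_i)\mathbf z_{ai}=\sum_j[\Lambda(x_j)-E\Lambda(x_j)]+O_p\big(\sup_\Omega|F|\big),\qquad\Lambda=\check L_a*(Ff).\tag{A.7}$$

*The Gram matrix.* The products $\mathbf v_\nu\cdot\mathbf v_{\nu'}$ converge in probability to $\int\bar f\,\partial^\nu\bar f\,\partial^{\nu'}\bar f$. This matrix is positive definite. Indeed, a linear combination of derivatives of $\bar f$ that vanishes on $\{\bar f>0\}$ vanishes everywhere, and its Fourier transform then shows that all its coefficients are zero.

By (A.7), $\mathbf v_\nu\cdot\mathbf z_a=O_p(\|L_a\|_1+N^{-1/2})=o_p(1)$.

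Now consider
$$\mathbf z_a\cdot\mathbf z_b=\frac1{(N-1)^2}\sum_i\sum_{j,j'\ne i}\tilde L_a(x_i,x_j)\tilde L_b(x_i,x_{j'}).$$
The part with $j=j'$ has mean $1\{a=b\}\int\bar f^2+o(1)$. Its summand has bounded conditional means given either argument, and second moment $O(h_a^{-k})$. Its variance is therefore $O(N^{-1}+N^{-2}h_a^{-k})=o(1)$.

For $j\ne j'$ the summand is centered in each of $x_j$ and $x_{j'}$, and has bounded second moment. Its Hoeffding decomposition has only two terms. The term of order three contributes variance $O(N^{-1})$. The term in $(x_j,x_{j'})$ contributes variance at most
$$C\big\||\check L_a|*|L_b|\big\|_2^2\le C\|L_a\|_1^2\|L_b\|_2^2=o(1).$$
Hence the Gram matrix of the vectors $\mathbf v_\nu$ and $\mathbf z_a+\mathbf e_a$ has a positive definite limit in probability.

For coefficients $b=(b_a)$ put $\mathbf w=\sum_ab_a\mathbf w_a$ and $b^*_\nu=\sqrt N\sum_ab_am_{a\nu}$. We have shown that, with probability tending to one,
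$$|\mathbf w|\ge C^{-1}(|b|+|b^*|)\qquad\text{for all }b.\tag{A.8}$$

*Products with $\mathbf d$.* Both $\mathbf d\cdot\mathbf v_\nu$ and $\mathbf d\cdot\mathbf e_a$ are sums of independent terms. Their means tend to zero by (iii) and (iv), and their variances tend to zero by (i).

Apply (A.7) with $F=d$. The contribution of $F_2$ has variance at most $CN\|F_2\|_-^2=o(1)$. Expanding $\check L_a*F_1$ as in (A.6) gives
$$\mathbf d\cdot\mathbf z_a=\sqrt N\sum_\nu m_{a\nu}R_\nu+o_p(1),$$
where
$$R_\nu=\frac{(-1)^{|\nu|}}{\sqrt N}\sum_j\big[\partial^\nu F_1(x_j)-E\partial^\nu F_1(x_j)\big]=o_p(1).$$
Thus $|\mathbf d\cdot\mathbf w|\le o_p(1)(|b|+|b^*|)$ simultaneously for all $b$. Together with (A.8), this gives $|\Pi\mathbf d|=o_p(1)$. ■

The next lemma carries out one stage of the construction. Put $c=1/(2k+4)$ and measure distance between directions by $\operatorname{dist}(\beta,\beta')=\min|\beta\pm\beta'|$.

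For large $\lambda$ and $0<D\le k-1$, fix a maximal set $\beta_1,\dots,\beta_M$ with mutual distances at least $c\lambda^{-D/(k-1)}$. Then $M\le C\lambda^D$. Let $U(\lambda,D)$ be the set of directions at distance at most $c/\lambda$ from some $\beta_j$. In particular, $U(\lambda,k-1)=\mathbb S$.

A *task* consists of a type, a number $D$ and an exponent $q$. The type and $D$ determine $r$:

| Type | Range of $D$ | $r$ | Target |
|---|---|---|---|
| I | $0<D\le k-1$ | $s+t-1+D/2$ | $\delta_0$ |
| II | $0<D\le k-1$ | $s+t+D/2$ | $\beta_0$ |
| III | $D=k-1$ | $2s$ | $\delta_0$ |

We require $r\le\min\{2s,(k+2)/2\}$ and $\rho(r)<q<1$.

**Lemma 3.** *Fix a task and a density $\bar f$ as in Lemma 2. For all large $\lambda$ there are a sample size $N$, an infinitely differentiable density $f$ and, for each $\beta\in U(\lambda,D)$, regression functions $g_0,g_1$ with the following properties as $\lambda\to\infty$.*

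*(a) $N\to\infty$, $\ \|f-\bar f\|_{C^s}\to0$ and $|f-\bar f|\le o(1)\bar f$.*

*(b) For types I and III, $g_0,g_1\in\mathcal M(\beta)$. For type II, $g_0,g_1\in\mathcal M^+(\beta)$. The two values of the target are at least $N^{-q}$ apart.*

*(c) The total variation distance between the laws of $\mathcal T_N$ under $g_0$ and under $g$ tends to zero, uniformly in $\beta$ and in $g$ on the segment from $g_0$ to $g_1$.*

**Proof.** Choose $\theta$ with
$$r/q<\theta<r+(k+2)/2,\qquad\theta\gamma_a\ne1\text{ for all }a.$$
Set $N=\lfloor\lambda^\theta\rfloor$, so that $N\le\lambda^{k+2}$. Call a quantity *negligible* if it is $O(\lambda^{-n})$ for every $n$. All estimates below are uniform in $\beta$. For (c) it is therefore enough to check the conditions of Lemma 2 with $d=g_1-g_0$.

*Step 1: reductions common to all types.* We take $f=(\bar f+p)/Z$, where $Z$ normalizes. In each case $\sup_\Omega|d|\to0$, and the smooth function $p$ will satisfy
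$$|p|\le o(1)\bar f,\qquad\|\partial^\nu p\|_\infty=o(\lambda^{|\nu|-s})\ \ (|\nu|\le\lceil s\rceil),\qquad\hat p\text{ is negligible on }|\zeta|\le\lambda/2.\tag{A.9}$$
Then $Z-1$ is negligible, and (a) follows by interpolation. Condition (i) holds because
$$N\|p\|_-^2\le C\lambda^{k+2}\lambda^{-k-2s}\to0 .$$

Consider (iv). If $\theta\gamma_a<1$, then $\hat L_a$ is negligible on $|\zeta|\ge\lambda/2$. So $\|L_a*p\|_2$ is negligible and (iv) holds.

If $\theta\gamma_a>1$, then $h_a=o(1/\lambda)$. Define
$$J_1(v)=\int d(x)\bar f(x)p(x-v)dx,\qquad J_2(v)=\int d(x)p(x)p(x-v)dx .$$
Up to a negligible term, the integral in (iv) is $Z^{-2}\int L_a(J_1+J_2)$. We have $\int L_a=0$ and $\int|v||L_a(v)|dv\le C\lambda^{-k/2-1}$. By the choice of $\theta$, condition (iv) will follow from
$$|\nabla J_1(v)|+|\nabla J_2(v)|\le C\lambda^{-r}\qquad\text{for }|v|\le c/(2\lambda).\tag{A.10}$$
It remains to arrange (A.9), (A.10), (ii), (iii) and (b).

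*Step 2: frequencies.* Let $\eta=1/(4k)$. Each $\beta_j$ has at most $C\lambda^{\eta(k-1)}$ other net points within distance $\lambda^{\eta-1}$. Greedy colouring assigns integers $0\le n_j\le C\lambda^{\eta(k-1)}$ that differ for such neighbours. Put
$$\tau_j=\lambda+n_j\lambda^\eta\in[\lambda,\lambda+C\lambda^{1/4}],\qquad\xi_j=\tau_j\beta_j .$$
For $i\ne j$ and integers $(m,m')\ne(0,0)$ with $|m|,|m'|\le\lambda^{1/2}$,
$$|m\xi_j+m'\xi_i|\ge\sigma_{ij}:=\tfrac14\max\{\lambda^\eta,\ \lambda\operatorname{dist}(\beta_i,\beta_j)\}.$$
When $|m|=|m'|$, this follows from $|\xi_j\pm\xi_i|^2=(\tau_j-\tau_i)^2+\tau_i\tau_j|\beta_j\pm\beta_i|^2$. Otherwise the left side is at least $\lambda-C\lambda^{3/4}$.

At most $CR^{k-1}\lambda^D$ other net points lie within distance $R$ of $\beta_j$. Since $k/2\le k-1$, summing over dyadic $R$ gives
$$\sum_{i\ne j}\sigma_{ij}^{-k/2}\le C\lambda^{D-k/2}\log\lambda.\tag{A.11}$$

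We use the following fact repeatedly.

**(O)** Let $H(x,z,z')$ be smooth, with each derivative bounded uniformly in $\lambda$. Suppose it vanishes for $x\notin\Omega$ and, for each $x$, is $2\pi$-periodic with mean zero in $(z,z')$. Then $G(x)=H(x,\xi_j\cdot x,\xi_i\cdot x)$ has negligible transform on $|\zeta|\le\sigma_{ij}/2$. In particular, $\int G$ is negligible and $\|G\|_-\le C\sigma_{ij}^{-k/2}$. If $H$ does not depend on $z'$, the same holds with $\lambda$ in place of $\sigma_{ij}$.

To prove (O), expand $H$ in a Fourier series in $(z,z')$. The harmonics above $\lambda^{1/2}$ have negligible sum. For the others, integrate by parts in $x$.

Given $\beta\in U(\lambda,D)$, choose $j$ and a sign so that
$$\xi=\pm\tau_j\beta,\qquad\omega=\xi-\xi_j,\qquad|\omega|\le2c .$$

*Step 3: the combs, for types I and II.* Here $r\le2s$ and $t>1$ imply $D<2s$. Write $\langle\cdot\rangle$ for the average over $z\in[0,2\pi]$. In this interval take subintervals $I_0,\dots,I_{k+1}$ of length $c$ whose closed $3c$-neighbourhoods $I_l^+$ are disjoint and lie in $(0,2\pi)$.

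Let $\chi_l$ be a smooth periodic bump supported in $I_l$, with $\langle\chi_l\rangle=1$. Put $\phi_l=\chi_l-\chi_{k+1}$ for $0\le l\le k$. Choose smooth periodic functions $\psi_0,\dots,\psi_k$ of mean zero such that:

- $\psi_l=0$ on $I_m^+$ for $m\ne l$;
- $\psi_l=1$ on $I_l^+$ for $l\ge1$;
- $\psi_0(z)=z-\langle z\chi_0\rangle$ on $I_0^+$.

The means can be adjusted in the gaps between the intervals. For $|w|\le3c$,
$$\langle\psi_l(z+w)\phi_m(z)\rangle=\begin{cases}w,&l=m=0,\\1,&l=m\ge1,\\0,&l\ne m.\end{cases}\tag{A.12}$$

Write $x^{(l)}$ for the coordinates of $x$ and set
$$\Phi(x,z)=\phi_0(z)+\sum_{l=1}^kx^{(l)}\phi_l(z),\qquad A=\frac{\lambda^{-s-D/2}}{\log\lambda},\qquad B=\frac{\lambda^{-t}}{\log\lambda},$$
$$u(x)=A\sum_{i=1}^M\epsilon_i\Phi(x,\xi_i\cdot x),\qquad p=\bar fu .$$
Apply Hoeffding's inequality to independent random signs $\epsilon_i$, with a union bound over a grid of mesh $\lambda^{-k-1}$ in $\Omega$. This shows that some choice of signs gives
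$$\sup_\Omega|\partial^\nu u|\le CA\lambda^{|\nu|}\sqrt{M\log\lambda},\qquad|\nu|\le\lceil s\rceil .$$
Fix these signs. With (O) we obtain (A.9). The density does not depend on $\beta$.

For type I put $e=0$ and $\psi=\epsilon_j(\psi_0-\sum_{l\ge1}\omega^{(l)}\psi_l)$. For type II take a unit vector $e\perp\beta$ and put $\psi=\epsilon_j\sum_{l\ge1}e^{(l)}\psi_l$. In both cases let
$$g_0(x)=(\beta+ABe)\cdot x,\qquad g_1(x)=\beta\cdot x+B\psi(\xi\cdot x).$$
These lie in the required classes, because $\xi$ is parallel to $\beta$ and $B\lambda^t\to0$.

Note that $\xi\cdot x=\xi_j\cdot x+\omega\cdot x$. For $x\in\Omega$ and $|v|\le c/(2\lambda)$, (A.12) gives the exact identity
$$\epsilon_j\big\langle\psi(z+\omega\cdot x)\,\Phi(x-v,z-\xi_j\cdot v)\big\rangle=\begin{cases}\xi\cdot v&\text{(type I)},\\e\cdot(x-v)&\text{(type II)}.\end{cases}\tag{A.13}$$
At $v=0$ both expressions equal $e\cdot x$.

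*Step 4: verification for types I and II.* Expand
$$\begin{aligned}d(1+u)={}&B\psi(\xi\cdot x)-AB(e\cdot x)u+AB\big[\epsilon_j\psi(\xi\cdot x)\Phi(x,\xi_j\cdot x)-e\cdot x\big]\\&+AB\sum_{i\ne j}\epsilon_i\psi(\xi\cdot x)\Phi(x,\xi_i\cdot x).\end{aligned}$$
After multiplication by $\bar f$ or by $\bar f\partial^\nu\bar f$, fact (O) applies to every summand. For the bracket this uses (A.13). So the integrals in (iii) are negligible. Moreover, by (A.11),
$$\|df\|_-\le CB\lambda^{-k/2}(1+A\lambda^D\log\lambda)\le C\lambda^{-t-k/2}.$$
Since $t>1$, condition (ii) holds with $F_1=0$.

For (A.10), first note that
$$|\nabla J_2|\le CB\lambda^{1-2s}\le C\lambda^{-2s}\le C\lambda^{-r}.$$
In $J_1$, fact (O) removes the linear part of $d$, all combs $i\ne j$, and the mean zero part of the term with $i=j$. This is uniform in $v$. It also applies to the $v$-derivatives, which are $O(\lambda)$ times terms of the same form. What remains is $AB$ times the integral of $\bar f(x)\bar f(x-v)$ against the right side of (A.13). Its gradient is $O(AB\lambda)$ for type I and $O(AB)$ for type II. In both cases this is $O(\lambda^{-r})$.

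For type I, the two values of $\delta_0$ differ by
$$\int f^2\nabla d=Z^{-2}B\xi\int\bar f^2(1+2u+u^2)\,\psi'(\xi\cdot x)\,dx=AB\xi\Big(2\int\bar f^2+o(1)\Big).$$
Here we used (O), the identity $\epsilon_j\langle\psi'(z+\omega\cdot x)\Phi(x,z)\rangle=1$ obtained by differentiating (A.12), and $\sup_\Omega u^2=o(A)$.

For type II, the two directions differ by at least $AB/2$. In both cases the separation is at least $C^{-1}\lambda^{-r}/\log^2\lambda$. This exceeds $N^{-q}$ because $\theta q>r$.

*Step 5: type III.* Let $\lambda_*=\lambda^{\eta_*}$, where $0<\eta_*<1/2$ will be chosen small. Construct $\xi_1,\dots,\xi_M$, $\xi$ and $\omega$ as in Step 2, with $(\lambda_*,k-1)$ in place of $(\lambda,D)$. This is possible for every $\beta\in\mathbb S$. Put $A=\lambda^{-s}/\log\lambda$, $B=\lambda_*^{-t-Q-1}$ and
$$V(x)=\bar f(x)\Big(1+\frac1{2M}\sum_{i=1}^M\cos(\xi_i\cdot x)\Big)^{1/2},\qquad p(x)=AV(x)\cos(\lambda x^{(1)}).$$
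Write $\int\bar f^2\exp(\mathrm i\omega\cdot x)dx=R\exp(\mathrm i\varphi)$ with $R\ge0$. Since $|\omega|\le2c$, we have $R\ge\frac12\int\bar f^2$. Take
$$g_0(x)=\beta\cdot x,\qquad d(x)=B\sin(\xi\cdot x-\varphi).$$
Both $g_0$ and $g_1=g_0+d$ belong to $\mathcal M(\beta)$. By (O), up to a negligible term,
$$\int V^2\exp\big(\mathrm i(\xi\cdot x-\varphi)\big)dx=\frac R{4M}.\tag{A.14}$$

Derivatives of $V$ and $d$ of order $n$ are $O(\lambda_*^n)$. Integration by parts therefore gives (A.9), and shows that the transform of $dp$ is negligible on $|\zeta|\le\lambda/2$. Condition (ii) holds with $F_1=d\bar f/Z$ and $F_2=dp/Z$. The integrals in (iii) are negligible, and so is $\nabla J_1$.

Up to a term that is negligible together with its gradient,
$$J_2(v)=\tfrac12A^2\cos(\lambda v^{(1)})\,\Gamma(v),\qquad\Gamma(v)=\int d(x)V(x)V(x-v)dx .$$
The imaginary part of (A.14) shows that $\Gamma(0)$ is negligible. Also $|\nabla\Gamma|\le CB\lambda_*\le C$. Hence $|\nabla J_2(v)|\le CA^2$ for $|v|\le1/\lambda$, which proves (A.10).

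Finally, by the real part of (A.14), $\int f^2\nabla d$ equals $A^2BR\,\xi/(8M)$ up to a negligible term. Its length is at least
$$C^{-1}\lambda^{-2s}\lambda_*^{-t-Q-k}/\log^2\lambda .$$
As $\theta q>2s$, this exceeds $N^{-q}$ when $\eta_*$ is small enough. ■

**Proof of Theorem 2.** If no task exists, (a) and (b) are vacuous. Assume that one does.

*The density.* List the tasks with rational $D$ and $q$ so that each occurs infinitely often. Start with $N_0=1$ and a smooth density $f^{(0)}$ that is positive exactly in the interior of $\Omega$.

At stage $n$, apply Lemma 3 to the $n$th task with $\bar f=f^{(n-1)}$, obtaining $f^{(n)}$ and $N_n$. Take $\lambda\ge n$ so large that $N_n>N_{n-1}$, the distance in Lemma 3(c) is at most $1/n$, and
$$\|f^{(n)}-f^{(n-1)}\|_{C^s}\le2^{-n}N_{n-1}^{-2},\qquad|f^{(n)}-f^{(n-1)}|\le2^{-n}f^{(n-1)}.$$
The limit $f$ satisfies Assumption 1 and is positive in the interior of $\Omega$. Moreover $\|f-f^{(n)}\|_\infty\le N_n^{-2}$.

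At sample size $N_n$, replacing $f^{(n)}$ by $f$ changes the law of the sample by $O(N_n^{-1})$ in total variation. It changes $\delta_0$ by $O(N_n^{-2})$ and leaves $\beta_0$ unchanged. So for large $n$, conclusions (b) and (c) of Lemma 3 hold under $f$, with the separation halved.

*The sets $E_D$.* Fix $D$. Call type I relevant if $s+t-1+D/2<\min\{2s,(k+2)/2\}$. Call type II relevant if $s+t+D/2$ satisfies the same inequality. If neither is relevant, or if $D=k-1$, put $E_D=\mathbb S$.

Otherwise choose listed tasks with parameters $D_m\downarrow D$, where $D<D_m<k-1$. Arrange that each relevant type occurs infinitely often, with exponents tending to $\rho(r_1(D))$ along type I and to $\rho(r_2(D))$ along type II. For the $m$th of these tasks select a stage at which it was treated, with frequency $\lambda_m$. Every task recurs, so $\lambda_m$ may grow as fast as we wish. Put
$$E_D=\bigcap_mU(\lambda_m,D_m).$$

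Identify antipodal points. For rapidly growing $\lambda_m$, the balls forming $U(\lambda_m,D_m)$ are disjoint. Each ball of level $m-1$ contains at least $C^{-1}\lambda_{m-1}^{-(k-1)}\lambda_m^{D_m}$ of them. Distribute unit mass by dividing it equally at each level. This gives a probability measure on $E_D$. The largest mass $\pi_m$ of a ball of level $m$ satisfies
$$\pi_m\le C\pi_{m-1}\lambda_{m-1}^{k-1}\lambda_m^{-D_m}.$$
Since $D_m>D$, we can arrange $\pi_m\le\lambda_m^{-D}$ for all $m$.

A ball of radius $R\in[c/\lambda_m,c/\lambda_{m-1}]$ meets at most $C(1+R^{k-1}\lambda_m^{D_m})$ balls of level $m$. Its mass is therefore at most
$$C\lambda_m^{-D}+C\lambda_{m-1}^{-D}(R\lambda_{m-1})^{k-1}\le CR^D .$$
Thus $E_D$ is nonempty and compact, and $\dim E_D\ge D$.

*Part (a).* Let $\beta\in E_D$. Use type I if $r_1(D)<2s$ and type III otherwise. There are $q'<q$ and infinitely many stages of that type whose exponent is at most $q'$ and whose set $U$ contains $\beta$.

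At such a stage, the segment from $g_0$ to $g_1$ lies in $\mathcal M(\beta)$, and $\delta_0$ is affine along it. It contains at least $C^{-1}N^{q-q'}$ regressions whose values of $\delta_0$ are more than $2N^{-q}$ apart. Each rule can be within $N^{-q}$ of at most one of these values.

Hence, for one of these values, the probability under $g_0$ that some rule on the list is within $N^{-q}$ of it is at most $CN^{o(1)+q'-q}$, which tends to zero. By Lemma 3(c), the same probability tends to zero under the regression to which that value belongs. This proves (a).

*Part (b).* In the same way, at infinitely many stages of type II the two directions are more than $2N^{-q}$ apart, while the total variation distance between the two laws of $\mathcal T_N$ tends to zero. The two error probabilities then sum to at least $1-o(1)$. ■

**Proof of Theorem 3.** Let $r<2s$. Theorem 1 gives
$$X_1(f)\subset\{D_f\le2(r+1-s-t)\},\qquad X_2(f)\subset\{D_f\le2(r-s-t)\}.$$
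The upper bounds follow from (1), and the statements about empty sets from $D_f\ge0$.

Now take $f$ from Theorem 2. If $r_1(D)<r$, choose $q$ strictly between $\rho(r_1(D))$ and $\rho(r)$. Theorem 2(a) then gives $E_D\subset X_1(f)$. This applies to all $D\in[0,k-1]$ with $D<2(r+1-s-t)$, which yields the first lower bound. The inclusion does not use $r<2s$, so taking $D=k-1$ also proves (b).

Similarly, when $r<2s$, Theorem 2(b) gives $E_D\subset X_2(f)$ for $0\le D<2(r-s-t)$. Since $2(r-s-t)<k-2$, this yields the second lower bound. ■
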